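\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\inlinetitle}[1]{\par\vspace{4pt}\noindent\textbf{\emph{#1.}}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\FG}{\mathcal{F}_G}
\newcommand{\Lpc}{\mathcal{L}}
\newcommand{\Neff}{\mathcal{N}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\PE}{P\!E}
\newcommand{\f}{\mathbf{f}}
\newcommand{\fh}{\hat{\mathbf{f}}}
\newcommand{\ra}{\mathbf{r}^{\alpha}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dott}[2]{\langle #1,#2\rangle}

\title{An elementary proof of the convergence rates\\ of collaborative likelihood-ratio estimation over graphs}
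\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every node of a graph holds samples from two unknown densities, the GRULSIF method of de la Concha, Vayatis and Kalogeratos estimates all the node-level likelihood-ratios jointly. Its convergence theorem was derived from the theory of local Rademacher complexities for Multitask Learning. In this paper, we give a short and self-contained proof that needs no empirical process theory. The first-order optimality condition bounds the error by the norms of two sums of independent vectors, a Gaussian change of variables controls these norms, and the graph enters through one trace inequality. The resulting bound holds for all sample sizes and confidence levels, and implies the original one with smaller constants. It also covers the ordinary likelihood-ratio, for which the original constants are infinite.
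\end{abstract}

\noindent\textbf{Keywords:} likelihood-ratio estimation, kernel methods, graph regularization, multitask learning, effective dimension.

\section{Introduction}

Two probability densities can be compared through their ratio, and \emph{likelihood-ratio estimation} (LRE) seeks to learn this function without estimating either density. A convenient target is the relative likelihood-ratio of \citet{Yamada2011}, which is bounded and can be fitted by least squares in a Reproducing Kernel Hilbert Space (RKHS). \citet{Concha2022} place one such problem at each of the $N$ nodes of a graph and couple the problems through the graph Laplacian. Their main theorem states that, with $n$ pairs of observations per node and a spectral decay of exponent $\zeta>1$, the squared error of their estimator GRULSIF is, with probability $1-\delta$, at most of order
\begin{equation}\label{eq:rate}
n^{-\frac{\zeta}{1+\zeta}}N^{-\frac{1}{1+\zeta}}+\frac{\log(1/\delta)}{nN}.
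\end{equation}

Their proof verifies a Bernstein condition for the loss class, applies two contraction arguments, and bounds the fixed point of a sub-root function by optimizing one spectral cut-off per node. It then invokes the multitask localization theorem of \citet{Yousefi2018}, which itself rests on a Talagrand-type inequality and on the method of \citet{Bartlett2005}. We know of no other approach to this theorem in the literature.

For a single task there is a second tradition, based on covariance operators and on the effective dimension \citep{Caponnetto2007,Lin2017}. It has been applied to penalized and spectral LRE methods by \citet{Nguyen2023} and \citet{Zellinger2023}. The closest work of this kind is \citet{Liu2026}, which treats one relative likelihood-ratio by a spectral method; its bound requires a minimal sample size, and the confidence term multiplies the rate. For least-squares regression over a ball, \citet{Vaskevicius2020} avoid contraction by means of localized processes and matrix concentration. Their bound is in expectation and has an extra logarithmic term. These results do not yield Expr.\,\ref{eq:rate}, where the nodes have different distributions, $n$ is arbitrary, and the confidence term is additive.

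The contribution of this paper is a direct proof of the full theorem, in three short lemmas. It uses no symmetrization, contraction, peeling, Talagrand inequality or matrix concentration, and no empirical operator is inverted. The ingredients have known origins. The effective dimension and the one-sided normalization of the covariance error come from \citet{Caponnetto2007} and \citet{Lin2017}. Bounding a risk through the deviation of the gradient is a familiar device \citep[e.g.][]{Foster2018}. Our concentration lemma is the PAC-Bayesian argument of \citet{Catoni2018}, written out for non-identically distributed vectors; see also \citet{Zhivotovskiy2021}. What we add is the observation that these suffice, at a single scale, for the constrained estimator over a graph. Beyond textbook facts, everything we use is proved here.

\inlinetitle{Organization of the paper} Sec.\,\ref{sec:background} defines the estimator and the operators we need. Sec.\,\ref{sec:theory} states the guarantees and explains the argument. The whole proof is in Appendix\,\ref{app:proofs}. Appendix\,\ref{app:fixed} is a complement that compares our bound with the Rademacher fixed point.

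\section{Preliminaries and problem statement}\label{sec:background}

\inlinetitle{General notations} In a real Hilbert space, $g\otimes h$ is the operator $f\mapsto\dott{f}{h}g$. We write $A^*$ for the adjoint of $A$, $\norm{A}_{\HS}$ for its Hilbert--Schmidt norm, and $A\preceq B$ when $B-A$ is positive semi-definite. The graph $G$ has a set $V$ of $N$ nodes, symmetric non-negative weights $W$, and combinatorial Laplacian $\Lpc$. We put $m=nN$.

\subsection{Problem statement}

Each node $v$ has two densities $p_v,q_v$ on a space $\mathcal{X}$, and observes $n$ pairs $(x_{v,i},x'_{v,i})$ with $x_{v,i}\sim p_v$ and $x'_{v,i}\sim q_v$. Fix $\alpha\in[0,1)$ and let $p_v^\alpha=(1-\alpha)p_v+\alpha q_v$. The target is the vector $\ra=(r_v^\alpha)_{v\in V}$ of relative likelihood-ratios, defined by $q_v=r_v^\alpha p_v^\alpha$.

Let $\HH$ be a separable RKHS on $\mathcal{X}$ with measurable kernel $\mathrm{K}$ and feature map $\varphi$. Given $\gamma,\Lambda>0$, the space $\GG=\HH^N$ and the hypothesis class $\FG$ are specified by
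\[
\norm{\f}_{\GG}^2=\sum_{u,v\in V}(\Lpc+\gamma I)_{uv}\dott{f_u}{f_v}_{\HH},
\qquad
\FG=\Big\{\f\in\GG:\ \tfrac12\norm{\f}_{\GG}^2\le\Lambda^2\Big\}.
\]
The estimator $\fh$ is any minimizer over $\FG$ of the continuous convex function
\[
\hat L(\f)=\frac1m\sum_{v,i}\Big(\frac{1-\alpha}{2}f_v(x_{v,i})^2+\frac{\alpha}{2}f_v(x'_{v,i})^2-f_v(x'_{v,i})\Big).
\]

For a family $g=(g_v)_{v\in V}$ of functions, let $P^\alpha[g]=\frac1N\sum_v\E_{p_v^\alpha}[g_v]$. The error of $\f$ is $\Err(\f)=P^\alpha[(\f-\ra)^2]$. One may also measure the gap between Pearson's divergence $\PE(p_v^\alpha\Vert q_v)=\frac12\E_{p_v^\alpha}[(r_v^\alpha-1)^2]$ and its lower bound $\PE_v^\alpha(f)=\E_{q_v}[f]-\frac12\E_{p_v^\alpha}[f^2]-\frac12$. Expanding the squares and using $q_v=r_v^\alpha p_v^\alpha$ shows that the two criteria are proportional:
\begin{equation}\label{eq:pearson}
\frac1N\sum_{v\in V}\big[\PE(p_v^\alpha\Vert q_v)-\PE_v^\alpha(f_v)\big]=\frac12\,\Err(\f).
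\end{equation}

\subsection{Important notions for the operator approach}

\inlinetitle{Normalization} From now on $\GG$ carries the inner product $\dott{\cdot}{\cdot}=\dott{\cdot}{\cdot}_{\GG}/(2\Lambda^2)$, so that $\FG$ is its unit ball. Let $\phi_v(x)\in\GG$ be the vector that represents evaluation at node $v$, that is $f_v(x)=\dott{\f}{\phi_v(x)}$.

\inlinetitle{Covariance operators} We have $\hat L(\f)=\frac12\dott{\f}{\hat T\f}-\dott{\hat h}{\f}$, where
\[
\hat T=\frac1m\sum_{v,i}\big[(1-\alpha)(\phi_v\otimes\phi_v)(x_{v,i})+\alpha(\phi_v\otimes\phi_v)(x'_{v,i})\big],
\qquad
\hat h=\frac1m\sum_{v,i}\phi_v(x'_{v,i}).
\]
Let $T=\E\hat T=P^\alpha[\phi\otimes\phi]$ and $h=\E\hat h$. When $\ra\in\GG$, the relation $q_v=r_v^\alpha p_v^\alpha$ gives $h=T\ra$, and therefore
\begin{equation}\label{eq:error}
\Err(\f)=\dott{T(\f-\ra)}{\f-\ra}=\dott{T\f-h}{\f-\ra}.
\end{equation}

\inlinetitle{Effective dimension} For $\lambda>0$, let $T_\lambda=T+\lambda I$ and $\Neff(\lambda)=\tr(TT_\lambda^{-1})$. The scale $\lambda$ belongs to the analysis only, and the estimator does not depend on it.

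\section{Convergence guarantees}\label{sec:theory}

We work under the hypotheses of \citet[Sec.\,4]{Concha2022}.

\begin{assumption}\label{ass:ind}
The $m$ pairs $(x_{v,i},x'_{v,i})$ are independent.
\end{assumption}
The two members of a pair may depend on each other in any way.

\begin{assumption}\label{ass:bound}
The kernel $\mathrm{K}$ is bounded, and the components of every $\f\in\FG$ take their values in $[-b,b]$.
\end{assumption}

\begin{assumption}\label{ass:model}
The vector $\ra$ belongs to $\FG$.
\end{assumption}
Since $\norm{\phi_v(x)}=\sup_{\f\in\FG}|f_v(x)|$, and since $r_v^\alpha\le b$ has mean $1$ under $p_v^\alpha$, these two assumptions imply
\begin{equation}\label{eq:b}
\norm{\phi_v(x)}\le b,\qquad q_v\le b\,p_v^\alpha,\qquad b\ge1.
\end{equation}

\begin{assumption}\label{ass:cap}
For each $v\in V$, there are $s_v>0$ and $\zeta_v>1$ such that the eigenvalues $\mu_{v,1}\ge\mu_{v,2}\ge\dots$ of the operator $\Sigma_v=\E_{p_v^\alpha}[\varphi\otimes\varphi]$ on $\HH$ satisfy $\mu_{v,j}\le s_vj^{-\zeta_v}$.
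\end{assumption}
This is the capacity condition. We set
\[
\zeta=\min_v\zeta_v,\qquad s_{\max}=\max_v s_v,\qquad \Lpc^{-1}_{\max}=\max_v\,[(\Lpc+\gamma I)^{-1}]_{vv},\qquad \kappa=2\Lambda^2\Lpc^{-1}_{\max}s_{\max}.
\]

\begin{theorem}\label{thm:main}
Let $\alpha\in[0,1)$ and $\delta\in(0,1)$. Under Assumptions\,\ref{ass:ind}--\ref{ass:cap}, with probability at least $1-\delta$,
\[
\Err(\fh)\le104\,\max\Big\{\lambda_0,\ \frac{b^2}{nN}\log\frac1\delta\Big\},
\qquad\text{where}\quad
\lambda_0=\Big(\frac{\zeta}{\zeta-1}\cdot\frac{b^2}{n}\Big)^{\frac{\zeta}{1+\zeta}}\Big(\frac{\kappa}{N}\Big)^{\frac1{1+\zeta}}.
\]
\end{theorem}

The original theorem follows by enlarging the constants.

\begin{corollary}[main theorem of \citealp{Concha2022}]\label{cor:source}
Let $\alpha\in(0,1)$, $\beta=b+\frac1\alpha$, $B_0=\frac12(\beta^2+\frac4\alpha)$, $B_1=\frac12\beta^2+\beta$, and
\begin{equation}\label{eq:rho}
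\rho^*=8B_0\sqrt{\frac{\zeta+1}{\zeta-1}}\,\big[\beta^{2\zeta}\Lambda^2\Lpc^{-1}_{\max}\big]^{\frac1{1+\zeta}}\,n^{-\frac{\zeta}{1+\zeta}}N^{-\frac1{1+\zeta}}s_{\max}^{\frac1{1+\zeta}}.
\end{equation}
Under Assumptions\,\ref{ass:ind}--\ref{ass:cap}, for all $C\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\frac1N\sum_{v\in V}\big[\PE(p_v^\alpha\Vert q_v)-\PE_v^\alpha(\hat f_v)\big]=\frac12\,\Err(\fh)
\le2C(20^2)B_1\rho^*+\frac{16B_0^2C+24B_0B_1}{nN}\log\frac1\delta.
\]
\end{corollary}

Both statements are proved in Appendix\,\ref{app:proofs}. Theorem\,\ref{thm:main} removes the factor $B_0B_1$ from the leading term, and replaces a constant of order $\beta^4$ by one of order $b^2$ in the confidence term. Its constants do not involve $\alpha$, so it applies to the ordinary likelihood-ratio ($\alpha=0$).

The idea of the proof is the following. By Eq.\,\ref{eq:error}, the error is the population gradient at $\fh$ in the direction $\fh-\ra$. The empirical gradient in that direction is non-positive, so only the difference of the two gradients matters. This difference is affine in $\fh$, and $\norm{\fh}\le1$. Hence it is controlled by the norms of its two coefficients $\hat T-T$ and $\hat h-h$, which are sums of independent terms. Multiplying them by $T_\lambda^{-1/2}$ before applying the Cauchy--Schwarz inequality does the work of localization.

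\inlinetitle{Comments regarding the original statement} We follow the arXiv text, with the conventions that its proof uses. That proof needs the capacity condition, although the printed theorem does not list it. Two squares are also misprinted there: $\FG$ appears without the square on the norm, and the capacity condition appears with $s_v^2$, whereas the bound is computed with radius $\sqrt2\Lambda$ and with $s_v$. Homogeneity forces both corrections. Without the first, one could make Expr.\,\ref{eq:rho} arbitrarily small by rescaling $(W,\gamma,\Lambda)$ while keeping $\FG$ fixed. With the first but not the second, rescaling $(\mathrm{K},\Lambda)$ would do the same. Finally, the original statement specifies $\rho^*$ only through the upper bound in Expr.\,\ref{eq:rho}, while its proof takes $\rho^*$ to be a Rademacher fixed point. Appendix\,\ref{app:fixed} shows that Corollary\,\ref{cor:source} holds with that meaning as well.

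\section{Conclusions}

The convergence rates of GRULSIF follow from first-order optimality and a tail bound for the norm of a sum of independent vectors. The graph plays no role in the probabilistic part of the argument. It acts only on the effective dimension, through the diagonal of $(\Lpc+\gamma I)^{-1}$. Any sharper estimate of $\Neff(\lambda)$ for a particular family of graphs would thus give a sharper rate directly through Lemma\,\ref{lem:risk}.

\appendix
\section*{APPENDIX}

\section{Proof of the convergence guarantees}\label{app:proofs}

\subsection{Auxiliary result on sums of independent vectors}

The following Bernstein-type bound is proved by the method of \citet{Catoni2018}.

\begin{lemma}\label{lem:vec}
Let $k>0$, and let $\xi_1,\dots,\xi_m$ be independent random vectors in a separable real Hilbert space such that
\begin{equation}\label{eq:cond}
\norm{\xi_j}^2\le\frac1k,\qquad
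\sum_j\E\norm{\xi_j}^2\le k,\qquad
\sum_j\E\dott{w}{\xi_j}^2\le\norm{w}^2\quad\text{for all }w.
\end{equation}
Then $S=\sum_j(\xi_j-\E\xi_j)$ satisfies $\mathbb{P}\big(\norm{S}>5\sqrt k\big)\le\frac12e^{-k}$.
\end{lemma}

\begin{proof}
Since $\E\norm{S}^2\le k$, Markov's inequality bounds the probability by $\frac1{25}<\frac12e^{-2}$. So we may assume $k\ge2$. We may also assume that the space is $\R^d$: projecting on the first $d$ vectors of an orthonormal basis preserves Expr.\,\ref{eq:cond}, and the norm of the projection of $S$ increases to $\norm{S}$.

Let $F(\theta)=\sum_j\E\big[e^{\dott{\theta}{\xi_j}}-1-\dott{\theta}{\xi_j}\big]$. Independence and $t\le e^{t-1}$ give $\E e^{\dott{\theta}{S}}\le e^{F(\theta)}$. Thus, if $g$ is an independent standard Gaussian vector, the variable $M=\E_g\,e^{\dott{g}{S}-F(g)}$ has mean at most $1$. By Markov's inequality, $M\le2e^k$ with probability at least $1-\frac12e^{-k}$.

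Fix any $w$ with $\norm{w}^2=k$. The change of variables $g\to g+w$ and Jensen's inequality give
\[
\log M=\log\E_g\,e^{\dott{g+w}{S}-F(g+w)-\dott{g}{w}-k/2}\ \ge\ \dott{w}{S}-\E_gF(g+w)-\frac k2 .
\]
Put $a_j=\dott{w}{\xi_j}\le1$ and $c_j=\frac12\norm{\xi_j}^2\le\frac14$. Using $\E_ge^{\dott{g}{\xi_j}}=e^{c_j}$, and $e^t\le1+t+t^2$ for $t\le\frac54$, we get
\[
\E_gF(g+w)=\sum_j\E\big[e^{a_j+c_j}-1-a_j\big]
\le\sum_j\E\big[c_j+(a_j+c_j)^2\big]
\le\sum_j\E\big[2a_j^2+2c_j\big]\le3k .
\]
These bounds hold for every such $w$ and every value of $S$, so $\sqrt k\norm{S}\le\log M+\frac72k$. When $M\le2e^k$, the right-hand side is at most $\frac92k+\log2\le5k$.
\end{proof}

\subsection{Lemmata before Theorem\,\ref{thm:main}}

The first lemma bounds the error at any scale where the effective dimension is small enough. The second bounds the effective dimension.

\begin{lemma}\label{lem:risk}
Suppose Assumptions\,\ref{ass:ind}--\ref{ass:model} hold. Let $\lambda>0$ and $k=m\lambda/b^2$. If $\Neff(\lambda)\le k$, then $\Err(\fh)\le104\lambda$ with probability at least $1-e^{-k}$.
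\end{lemma}

\begin{proof}\mbox{}
\inlinetitle{First step: two deviations} We show that, with probability at least $1-e^{-k}$,
\begin{equation}\label{eq:dev}
\norm{T_\lambda^{-1/2}(\hat h-h)}\le5\sqrt\lambda
\qquad\text{and}\qquad
\norm{T_\lambda^{-1/2}(\hat T-T)}_{\HS}\le5\sqrt\lambda .
\end{equation}
Let $\psi_v(x)=T_\lambda^{-1/2}\phi_v(x)$. Since $P^\alpha[\psi\otimes\psi]=TT_\lambda^{-1}\preceq I$, we have
\begin{equation}\label{eq:psi}
\norm{\psi_v(x)}^2\le\frac{b^2}{\lambda}=\frac mk,\qquad
P^\alpha\big[\norm{\psi}^2\big]=\Neff(\lambda)\le k,\qquad
P^\alpha\big[\dott{w}{\psi}^2\big]\le\norm{w}^2 .
\end{equation}
Consider the vectors and the Hilbert--Schmidt operators
\[
\xi_{v,i}=\frac{\psi_v(x'_{v,i})}{b\sqrt m},
\qquad
\Xi_{v,i}=\frac{(1-\alpha)(\psi_v\otimes\phi_v)(x_{v,i})+\alpha(\psi_v\otimes\phi_v)(x'_{v,i})}{b\sqrt m}.
\]
The $\xi_{v,i}$ satisfy Expr.\,\ref{eq:cond} by Expr.\,\ref{eq:psi}, because $q_v\le b\,p_v^\alpha$ and $b\ge1$. For the $\Xi_{v,i}$, let $A$ be a Hilbert--Schmidt operator and $(e_l)$ an orthonormal basis of $\GG$. At every node and every point,
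\[
\norm{\psi\otimes\phi}_{\HS}\le b\norm{\psi},
\qquad
\dott{A}{\psi\otimes\phi}_{\HS}^2=\dott{A^*\psi}{\phi}^2\le b^2\sum_l\dott{Ae_l}{\psi}^2 .
\]
Convexity of the square and Expr.\,\ref{eq:psi} then give $\norm{\Xi_{v,i}}_{\HS}^2\le1/k$ and
\[
\sum_{v,i}\E\norm{\Xi_{v,i}}_{\HS}^2\le P^\alpha\big[\norm{\psi}^2\big]\le k,
\qquad
\sum_{v,i}\E\dott{A}{\Xi_{v,i}}_{\HS}^2\le\sum_lP^\alpha\big[\dott{Ae_l}{\psi}^2\big]\le\norm{A}_{\HS}^2 .
\]
So Lemma\,\ref{lem:vec} applies to both families. Their centered sums are $\frac{\sqrt m}{b}T_\lambda^{-1/2}(\hat h-h)$ and $\frac{\sqrt m}{b}T_\lambda^{-1/2}(\hat T-T)$. As $b\sqrt{k/m}=\sqrt\lambda$, a union bound proves Expr.\,\ref{eq:dev}.

\inlinetitle{Second step: optimality} Let $\Delta=\fh-\ra$, so that $\norm{\Delta}\le2$. The segment from $\fh$ to $\ra$ lies in $\FG$, and $\fh$ minimizes $\hat L$ on it. Hence $\dott{\hat T\fh-\hat h}{\Delta}\le0$. Subtract this quantity from Eq.\,\ref{eq:error}, and use Expr.\,\ref{eq:dev} together with $\norm{\fh}\le1$:
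\begin{align*}
\Err(\fh)&\le\big\langle T_\lambda^{-1/2}\big[(T-\hat T)\fh+\hat h-h\big],\ T_\lambda^{1/2}\Delta\big\rangle\\
&\le10\sqrt\lambda\,\sqrt{\Err(\fh)+\lambda\norm{\Delta}^2}
\ \le\ 50\lambda+\tfrac12\big(\Err(\fh)+4\lambda\big).
\end{align*}
Rearranging gives $\Err(\fh)\le104\lambda$.
\end{proof}

\begin{lemma}\label{lem:dim}
Under Assumption\,\ref{ass:cap}, $\ \Neff(\lambda)\le\frac{\zeta}{\zeta-1}\,N\big(\frac{\kappa}{N\lambda}\big)^{1/\zeta}$ for every $\lambda>0$.
\end{lemma}

\begin{proof}
Let $D=\Lpc+\gamma I$. For $a\in\R^N$, the Cauchy--Schwarz inequality gives $a_v^2\le(D^{-1})_{vv}\,a^{\mathsf T}Da$. Summing over the coordinates of $\f$ in an orthonormal basis of $\HH$, we get $\norm{f_v}_{\HH}^2\le\Lpc^{-1}_{\max}\norm{\f}_{\GG}^2$. In our normalization, the map $J_v:\f\mapsto f_v$ therefore has $\norm{J_v}^2\le2\Lambda^2\Lpc^{-1}_{\max}$.

Now $T=\frac1N\sum_vT_v$ with $T_v=J_v^*\Sigma_vJ_v$. The non-zero eigenvalues of $T_v$ are those of $\Sigma_v^{1/2}J_vJ_v^*\Sigma_v^{1/2}\preceq\norm{J_v}^2\Sigma_v$, so the $j$-th largest is at most $\kappa j^{-\zeta}$. Since $T_v\preceq NT$ and inversion reverses the order of positive operators,
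\begin{align*}
\Neff(\lambda)&=\sum_{v}\tr\big[T_v(NT+N\lambda I)^{-1}\big]
\le\sum_{v}\tr\big[T_v(T_v+N\lambda I)^{-1}\big]\\
&\le N\sum_{j\ge1}\min\Big\{1,\frac{\kappa j^{-\zeta}}{N\lambda}\Big\}
\le N\int_0^\infty\min\Big\{1,\frac{\kappa t^{-\zeta}}{N\lambda}\Big\}\,dt
=\frac{\zeta}{\zeta-1}\,N\Big(\frac{\kappa}{N\lambda}\Big)^{1/\zeta}.\qedhere
\end{align*}
\end{proof}

\subsection{Proofs of Theorem\,\ref{thm:main} and Corollary\,\ref{cor:source}}

\begin{proof}[Proof of Theorem\,\ref{thm:main}]
The bound of Lemma\,\ref{lem:dim} decreases in $\lambda$, and it equals $m\lambda/b^2$ at $\lambda=\lambda_0$. So for $\lambda=\max\{\lambda_0,\frac{b^2}{m}\log\frac1\delta\}$, the number $k=m\lambda/b^2$ is at least $\Neff(\lambda)$ and at least $\log\frac1\delta$. Lemma\,\ref{lem:risk} concludes.
\end{proof}

\begin{proof}[Proof of Corollary\,\ref{cor:source}]
The equality is Eq.\,\ref{eq:pearson}, so it remains to compare constants. By Bernoulli's inequality,
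\[
\Big(\frac{\zeta}{\zeta-1}\Big)^{\frac{2\zeta}{1+\zeta}}
=\frac{\zeta}{\zeta-1}\Big(1+\frac1{\zeta-1}\Big)^{\frac{\zeta-1}{\zeta+1}}
\le\frac{\zeta}{\zeta-1}\cdot\frac{\zeta+2}{\zeta+1}\le\frac{\zeta+1}{\zeta-1}.
\]
Since $b\le\beta$ and $2^{1/(1+\zeta)}\le8B_0$, this gives $\lambda_0\le\rho^*$. Moreover $B_1\ge1$ and $B_0\ge\frac12b^2+2\ge2b$. Hence $52\lambda_0\le800B_1\rho^*$ and $52b^2\le16B_0^2$, and Theorem\,\ref{thm:main} gives the claim.
\end{proof}

\section{Connection with the Rademacher fixed point}\label{app:fixed}

Nothing above depends on this appendix. Let $y_{v,i}\sim p_v^\alpha$ and uniform signs $\sigma_{v,i}$ all be independent, and let
\[
\mathcal{R}(\rho)=\E\sup\Big\{\frac1m\sum_{v,i}\sigma_{v,i}f_v(y_{v,i}):\ \f\in\FG,\ P^\alpha[\f^2]\le\rho\Big\}.
\]
In the proof of \citet{Concha2022}, $\rho^*$ stands for $2B_0\rho_1$, where $\rho_1>0$ solves $\beta\mathcal{R}(\rho_1)=\rho_1$. We check that Corollary\,\ref{cor:source} holds for this value too, by a lower bound on $\mathcal{R}$ in the spirit of \citet{Mendelson2002}.

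The operator norm of $T$ is at least $\dott{\ra}{T\ra}\ge1$, so $\Neff(\lambda)\ge1/(1+\lambda)$. As $\Neff$ is continuous and decreasing, we can fix $\lambda>0$ with $\Neff(\lambda)=m\lambda/b^2=:k$. Either $k\ge1$ or $\lambda\le b^2$, and in both cases $k\ge1/(1+b^2)$. Let $Y=\norm{\sum_{v,i}\sigma_{v,i}\psi_v(y_{v,i})}$. Expanding the powers and using Expr.\,\ref{eq:psi},
\[
\E Y^2=mk,\qquad
\E Y^4\le3(\E Y^2)^2+\sum_{v,i}\E\norm{\psi_v(y_{v,i})}^4\le(3+k^{-2})(mk)^2\le\beta^4(mk)^2,
\]
because $3+(1+b^2)^2\le(1+b)^4$ for $b\ge1$. H\"older's inequality gives $\E Y\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\ge\sqrt{mk}/\beta^2$. The supremum defining $\mathcal{R}(\lambda)$ includes every $\f$ with $\norm{T_\lambda^{1/2}\f}^2\le\lambda$, so $\mathcal{R}(\lambda)\ge\sqrt\lambda\,\E Y/m\ge\lambda/\beta^3$.

If $\rho_1\le\lambda$, scaling $\f$ by $\sqrt{\rho_1/\lambda}$ shows that $\rho_1\ge\beta\sqrt{\rho_1/\lambda}\,\mathcal{R}(\lambda)\ge\sqrt{\rho_1\lambda}/\beta^2$. Thus in all cases $\lambda\le\beta^4\rho_1\le4B_0B_1\rho_1=2B_1\rho^*$. Lemma\,\ref{lem:risk}, applied at the scale $\max\{\lambda,\frac{b^2}{m}\log\frac1\delta\}$, now gives the inequality of Corollary\,\ref{cor:source}.

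{\small
\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2005)]{Bartlett2005}
P.~L. Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33(4):1497--1537, 2005.

\bibitem[Caponnetto and De~Vito(2007)]{Caponnetto2007}
A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7(3):331--368, 2007.

\bibitem[Catoni and Giulini(2018)]{Catoni2018}
O.~Catoni and I.~Giulini. Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. arXiv:1802.04308, 2018.

\bibitem[de~la Concha et~al.(2022)]{Concha2022}
A.~de~la Concha, N.~Vayatis, and A.~Kalogeratos. Collaborative likelihood-ratio estimation over graphs. arXiv:2205.14461, 2022. A revised version appeared in \emph{Journal of Machine Learning Research}, 26(259):1--66, 2025; our comparisons are with the arXiv text only.

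\bibitem[Foster et~al.(2018)]{Foster2018}
D.~J. Foster, A.~Sekhari, and K.~Sridharan. Uniform convergence of gradients for non-convex learning and optimization. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Lin et~al.(2017)]{Lin2017}
S.-B. Lin, X.~Guo, and D.-X. Zhou. Distributed learning with regularized least squares. \emph{Journal of Machine Learning Research}, 18(92):1--31, 2017.

\bibitem[Liu et~al.(2026)]{Liu2026}
R.-R. Liu, J.~Fan, L.~Shi, and Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.

\bibitem[Mendelson(2002)]{Mendelson2002}
S.~Mendelson. Geometric parameters of kernel machines. In \emph{Conference on Computational Learning Theory}, 2002.

\bibitem[Nguyen et~al.(2023)]{Nguyen2023}
D.~H. Nguyen, W.~Zellinger, and S.~V. Pereverzyev. On regularized Radon--Nikodym differentiation. arXiv:2308.07887, 2023.

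\bibitem[Va\v{s}kevi\v{c}ius and Zhivotovskiy(2020)]{Vaskevicius2020}
T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. arXiv:2009.09304, 2020.

\bibitem[Yamada et~al.(2011)]{Yamada2011}
M.~Yamada, T.~Suzuki, T.~Kanamori, H.~Hachiya, and M.~Sugiyama. Relative density-ratio estimation for robust distribution comparison. In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Yousefi et~al.(2018)]{Yousefi2018}
N.~Yousefi, Y.~Lei, M.~Kloft, M.~Mollaghasemi, and G.~C. Anagnostopoulos. Local Rademacher complexity-based learning guarantees for multi-task learning. \emph{Journal of Machine Learning Research}, 19(38):1--47, 2018.

\bibitem[Zellinger et~al.(2023)]{Zellinger2023}
W.~Zellinger, S.~Kindermann, and S.~V. Pereverzyev. Adaptive learning of density ratios in RKHS. arXiv:2307.16164, 2023.

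\bibitem[Zhivotovskiy(2021)]{Zhivotovskiy2021}
N.~Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.

\end{thebibliography}
}

\end{document}
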